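# Greedy splitting is optimal for hypergraph k-cut up to a factor polylog(k), assuming randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a hypergraph with weights on hyperedges and an integer $k$, the *hypergraph $k$-cut problem* asks for a partition of the vertices into $k$ nonempty parts that minimizes the total weight of the hyperedges meeting two or more parts. The greedy splitting algorithm of Zhao, Nagamochi and Ibaraki has guarantee $\min\{k,d\}(1-\frac1k)$, where $d$ is the largest size of a hyperedge. This paper shows that the dependence on $k$ is optimal up to a polylogarithmic factor. Under the randomized exponential time hypothesis, no polynomial time algorithm has guarantee $k/(\log k)^{2+\epsilon}$ for any fixed $\epsilon>0$. Under the gap version of that hypothesis, none has guarantee $o(k/\log^2k)$. Both bounds also hold for minimum $k$-union. We further show that, under the small set expansion hypothesis, guarantee $d-\epsilon$ is NP-hard for every fixed $d\ge2$.

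**Key words.** Hardness of approximation – Hypergraph partition – $k$-way cut – Greedy splitting – Minimum $k$-union – Exponential time hypothesis

## 1. Introduction

Let $H=(V,E)$ be a hypergraph with a weight function $w:E\to\mathbf R^+$, where multiple hyperedges are allowed. The *rank* of $H$ is the largest cardinality of a hyperedge. A *$k$-partition* is a partition of $V$ into $k$ nonempty parts. It *cuts* the hyperedges that meet at least two parts, and its *weight* is the total weight of these hyperedges. Following Zhao, Nagamochi and Ibaraki [24], we denote the hypergraph $k$-cut problem by $k$-PPH-T1.

**Problem 1 ($k$-PPH-T1).** Given $H$, $w$ and an integer $k$ with $2\le k\le|V|$, find a $k$-partition of minimum weight.

We write $\mathrm{opt}_k(H)$ for the optimum. It equals the least weight of a set of hyperedges whose removal leaves at least $k$ components. We also treat the next problem.

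**Problem 2 (Minimum $k$-union).** Given a family of finite sets and an integer $k$, find $k$ members whose union is smallest.

Throughout the paper, $n$, $d$ and $L$ denote the number of vertices, the rank and the input length, and $\log$ has base 2. An algorithm has *guarantee* $\rho(k)$ if, for all sufficiently large $k$, it returns a feasible solution of weight at most $\rho(k)$ times the optimum. A randomized algorithm must do so with probability at least $2/3$.

### 1.1. Guarantees in terms of $k$

The *greedy splitting algorithm* (GSA) starts with $\{V\}$ and makes the cheapest split of one part into two, $k-1$ times. It has guarantee $\min\{k,d\}(1-\frac1k)$ for $k$-PPH-T1 [24, Theorem 9], and thus $k-1$ when the rank is unrestricted. The tight examples in [24] concern GSA alone. They leave open whether another algorithm can do much better.

For fixed $k$, Chandrasekaran, Xu and Yu [6] solved the problem in randomized polynomial time. Chandrasekaran and Chekuri [5] gave a deterministic algorithm with running time $L^{O(k)}$.

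Chekuri and Li [7] reduced the densest subgraph problem to $k$-PPH-T1. With a theorem of Manurangsi [14], their reduction excludes guarantee $n^{1/(\log\log n)^c}$, for some constant $c$, under the exponential time hypothesis (ETH). On those instances this factor is $k^{o(1)}$. Manurangsi, Rubinstein and Schramm [17] excluded guarantee $o(\sqrt k)$ for minimum $k$-union with sets of size two, under their average-case *strongish planted clique hypothesis*. This bound passes to $k$-PPH-T1 by the reduction in [7]. Recent work on the NP-hardness of approximating densest subgraph concerns constant factors; see [21].

Sets of size two cannot give a larger gap, because any $k$ distinct pairs cover between $\sqrt{2k}$ and $2k$ elements. For larger sets, polynomial gaps follow from a cryptographic assumption (Applebaum [2]) and from a conjecture on planted dense subhypergraphs (Chlamtáč, Dinitz and Makarychev [8]). Suitable parameters in the latter conjecture point to a gap of $k^{1-\epsilon}$. Both assumptions concern random instances.

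In this paper we obtain the gap $k/(\log k)^{2+\epsilon}$ from randomized ETH, a worst-case assumption on 3SAT.

We also consider the extension discussed in the last section of [24], in which each iteration adds several parts. It improves the guarantee to $k/h$ in $L^{O(h)}$ time. When $h=(\log k)^t$ with $t>2$, or $h=k^t$ with $0<t<1$, we show under randomized ETH that every algorithm with this guarantee needs an exponent of roughly $\sqrt h/\log k$ or more.

### 1.2. Guarantees in terms of the rank

A guarantee of $d(1-\frac1n)$ was obtained by Narayanan, Roy and Patkar [18], and GSA achieves $d(1-\frac1k)$. For graphs, Manurangsi [15] showed that guarantee $2-\epsilon$ is NP-hard under the small set expansion hypothesis (SSEH). We extend his result to $d-\epsilon$ for every fixed $d\geq 2$. Table 1 collects the main bounds.

**Table 1.** Lower bounds for $k$-PPH-T1.

| assumption | excluded guarantee | running time | reference |
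|---|---|---|---|
| ETH | $n^{1/(\log\log n)^c}$ | polynomial | [7, 14] |
| strongish planted clique | $o(\sqrt k)$ | $f(k)L^{O(1)}$ | [7, 17] |
| randomized ETH | $k/(\log k)^{2+\epsilon}$ | polynomial | Corollary 1 |
| randomized Gap-ETH | $o(k/\log^2k)$ | polynomial | Theorem 3 |
| randomized ETH | $k/h$ † | $L^{O(1+h^{1/2-\epsilon}/\log k)}$ | Theorem 2 |
| SSEH, P ≠ NP | $2-\epsilon$ for $d=2$ | polynomial | [15] |
| SSEH, P ≠ NP | $d-\epsilon$ for fixed $d$ | polynomial | Theorem 4 |

† $h=(\log k)^t$ with $t>2$, or $h=k^t$ with $0<t<1$, for a fixed rational $t$.

## 2. Sampling reduction for $k$-PPH-T1

### 2.1. Sampling approach

We start from the next promise problem, where $\gamma\in(0,1)$ is a rational constant.

**Problem 3 ($\mathrm{IS}_\gamma$).** Given a graph $\Gamma$ with $\nu$ vertices, distinguish the following cases.

- YES: $\Gamma$ has an independent set of size at least $\nu/3$.
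- NO: every independent set of $\Gamma$ has size at most $(1-\gamma)\nu/3$.

We will turn $\Gamma$ into a family of sets, and the family into a hypergraph. The last step is the construction of Chekuri and Li [7], written for sets of any size. For a family $\mathcal F$, let $H(\mathcal F)$ have vertex set $\mathcal F\cup\{z\}$, where $z$ is new. For each element $u$ of $\bigcup_{A\in\mathcal F}A$, it has the unit weight hyperedge
$$e_u=\{z\}\cup\{A\in\mathcal F\mid u\in A\}.$$

**Lemma 1.** *For $2\le j\le|\mathcal F|+1$, the value $\mathrm{opt}_j(H(\mathcal F))$ is the least size of a union of $j-1$ members of $\mathcal F$.*

*Proof.* Making $j-1$ members singletons, and keeping all other vertices together, cuts $e_u$ exactly when $u$ lies in one of those members. Conversely, given a $j$-partition, choose one vertex from each of the $j-1$ parts that avoid $z$. Then $e_u$ is cut for every $u$ in the union of the chosen members. □

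The family will consist of independent sets of an auxiliary graph $G$.

**Definition 1.** A graph is *$(\ell,\eta)$-dense* if every vertex set $X$ with $|X|\ge\ell$ contains a vertex with at least $\eta|X|$ neighbors in $X$.

The idea is as follows. In the YES case, $G$ has an independent set of size $2\ell$, which contains $\binom{2\ell}{r}$ independent $r$-sets. In the NO case, $G$ is $(\ell,\eta)$-dense, and any set of fewer than $k$ vertices contains only $k^{O(\log k)}\binom{\ell}{r}$ independent $r$-sets. For a suitable $r=\Theta(\log^2k)$, the second number is smaller than the first by a factor $2^{\Omega(r)}$, even though $k$ may be far larger than $\ell$.

We then sample the independent $r$-sets at a rate that leaves about $2k$ of them inside an independent set of size $2\ell$. In the NO case, the sampled sets turn out to be so scattered that the union of any $i<k$ of them grows linearly with $i$.

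### 2.2. Description of the reduction and main lemma

Fix an integer $C\ge2$ such that
$$\gamma\lambda/2\ \ge\ 4\ln(e\lambda/2)+2\ln6+1\qquad\text{for all }\lambda\ge C^2. \tag{1}$$
Put $\tau=\gamma/(48C^2)$ and $\eta=\tau^2$. These constants depend only on $\gamma$. Given $\nu$ and $k\ge64$, define
$$\ell=\lceil C\sqrt\nu\,\rceil,\qquad N=4\ell\,3^\ell,\qquad a=\Big\lceil\frac{\ln k}{\eta}\Big\rceil,\qquad r=2\lceil(a+2)\log k\rceil,\qquad p=\frac{2k}{\binom{2\ell}{r}}.$$
It follows directly that
$$C^2\nu\le\ell^2\le4C^2\nu,\qquad \log^2k\le r\le\frac{10}{\eta}\log^2k. \tag{2}$$

We assume that $r\le\ell/2$, and that $\nu$ is large enough for $N+1\le2^{2\ell}$ and $\ell\le\gamma\nu/12$ to hold. Notice that
$$\binom{\ell}{r}\Big/\binom{2\ell}{r}=\prod_{i=0}^{r-1}\frac{\ell-i}{2\ell-i}\le2^{-r}. \tag{3}$$
In particular $p\le2k2^{-r}\le1$.

The reduction is listed in Fig. 1. As usual, we allow an algorithm to draw uniform random integers. Simulating them by random bits adds an arbitrarily small error.

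> **Input:** A graph $\Gamma$ with $\nu$ vertices and an integer $k$.
> **Output:** A hypergraph $H$ with unit weights.
>
> 1. Draw $N$ tuples of length $\ell$, all entries being independent uniform vertices of $\Gamma$.
> 2. Let $G$ be the graph on $\{1,\dots,N\}$ in which distinct $i,i'$ are adjacent if some entry of tuple $i$ is adjacent in $\Gamma$ to some entry of tuple $i'$.
> 3. Put each independent $r$-set of $G$ into $\mathcal F$, independently with probability $p$.
> 4. Obtain $\mathcal F'$ by adding to $\mathcal F$ a further $k-1$ pairwise disjoint $r$-sets of new elements.
> 5. Return $H=H(\mathcal F')$.

**Fig. 1.** Sampling reduction for $k$-PPH-T1.

Line 4 only ensures that $H$ has at least $k$ vertices. We begin the analysis with Line 3. The next lemma is the counting method of Kleitman and Winston [12] (see also [22]). We include its proof for completeness.

**Lemma 2.** *If $G$ is $(\ell,\eta)$-dense, then every set $B$ of at most $k-1$ vertices contains at most $k^a\binom{\ell}{r}$ independent $r$-sets.*

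*Proof.* Given an independent $r$-set $I\subseteq B$, start with $X=B$ and $Q=\emptyset$. While $|X|\ge\ell$, let $v$ be the vertex of smallest index among those of maximum degree in $G[X]$, and do the following.

- If $v\notin I$, delete $v$ from $X$.
- If $v\in I$, add $v$ to $Q$, and delete $v$ and its neighbors from $X$.

The inclusions $Q\subseteq I\subseteq Q\cup X$ hold throughout. Each addition to $Q$ multiplies $|X|$ by at most $1-\eta$. Since $ke^{-\eta a}\le1<\ell$, the final $Q$ has at most $a$ elements. Thus there are at most $(|B|+1)^a\le k^a$ possibilities for it.

Running the procedure with the final $Q$ in place of $I$ produces the same decisions. Hence $Q$ determines the final $X$. As $|X|<\ell$ and $r\le\ell/2$, at most $\binom{\ell}{r-|Q|}\le\binom{\ell}{r}$ sets $I$ lead to a given $Q$. □

**Lemma 3 (Main lemma).** *Fix the graph $G$. Each of the following holds with probability at least $1-2/k$ over Line 3.*

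(a) *If $G$ has an independent set of size $2\ell$, then some $k$ members of $\mathcal F$ have a union of size at most $2\ell$.*

(b) *If $G$ is $(\ell,\eta)$-dense, then for all $1\le i\le k-1$, any $i$ members of $\mathcal F$ have a union of size greater than $ri/(8\ell)$.*

*Proof.* (a) The number of members of $\mathcal F$ inside a fixed independent set of size $2\ell$ is binomial with mean $2k$. By Chebyshev's inequality, it is below $k$ with probability at most $2/k$.

(b) Fix $i$, and fix a vertex set $B$ with $|B|\le ri/(8\ell)$. Then $|B|\le k-1$. Let $M$ be the number of independent $r$-sets in $B$. By Lemma 2, (3) and the choice of $r$, we have
$$Mp\ \le\ k^a\cdot2k\cdot2^{-r}\ \le\ k^{a+2}2^{-r}\ \le\ 2^{-r/2}.$$
Therefore $B$ contains at least $i$ members of $\mathcal F$ with probability at most $\binom Mi p^i\le2^{-ri/2}$.

There are at most $(N+1)^{ri/(8\ell)}\le2^{ri/4}$ choices of $B$. Summing over $B$ and $i$, we see that (b) fails with probability at most
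$$\sum_{i\ge1}2^{-ri/4}\ \le\ 2\cdot2^{-r/4}\ \le\ 2/k,$$
where we used $r\ge4\log k$. □

### 2.3. Analysis of the auxiliary graph

Lines 1 and 2 are a randomized graph product in the sense of Berman and Schnitger [3]. The tuple length $\Theta(\sqrt\nu)$ is that of birthday repetition [1]. The next lemma is a variant of the theorem of Braverman, Ko, Rubinstein and Weinstein [4] on densest subgraph with perfect completeness. We need the independent set to have size only $O(\log N)$, and the density condition to begin at half that size, so we give a direct proof.

**Lemma 4.** *For all sufficiently large $\nu$, the following holds with probability at least $0.95$ over Line 1. If $\Gamma$ is a YES instance, then $G$ has an independent set of size $2\ell$. If $\Gamma$ is a NO instance, then $G$ is $(\ell,\eta)$-dense.*

*Proof.* In the YES case, fix an independent set of $\Gamma$ of size at least $\nu/3$. The tuples with all entries in this set are pairwise nonadjacent in $G$. Their number is binomial with mean at least $4\ell$. By Chebyshev's inequality, it is below $2\ell$ with probability at most $1/\ell$.

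Let us consider the NO case. If $G$ is not $(\ell,\eta)$-dense, then some set $X$ with $|X|\ge\ell$ spans fewer than $\eta|X|^2/2$ edges. A random $\ell$-subset of $X$ contains a given pair with probability at most $\ell^2/|X|^2$. Hence some $\ell$-set spans at most $\eta\ell^2=\tau^2\ell^2$ edges. Call such a set *sparse*. We show that a sparse set is unlikely to exist.

Fix an $\ell$-set $Y\subseteq\{1,\dots,N\}$, and rename its members $1,\dots,\ell$. Let $x_{ij}$ be the $j$th entry of tuple $i$. We reveal the $\ell^2$ entries in the lexicographic order of their *positions* $(i,j)$.

Let $J$ be any fixed graph on $\{1,\dots,\ell\}$ with at most $\tau^2\ell^2$ edges. Call $i$ *heavy* if it has more than $\tau\ell$ neighbors $i'<i$ in $J$. There are at most $\tau\ell$ heavy indices. Define the following sets of vertices of $\Gamma$.

- $U_i$ consists of the entries of the tuples $i'<i$ that are not adjacent to $i$ in $J$.
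- $I_i$ consists of the vertices of $U_i$ that have no $\Gamma$-neighbor in $U_i$.
- $R_{ij}$ consists of $I_i$, the entries of the tuples $i'<i$ adjacent to $i$ in $J$, and $x_{i1},\dots,x_{i,j-1}$.

The set $R_{ij}$ is determined before $x_{ij}$ is revealed. The set $I_i$ is independent in $\Gamma$. Moreover $\tau\ell^2\le\gamma\nu/12$ by (2). Thus, if $i$ is not heavy,
$$|R_{ij}|\ \le\ \frac{(1-\gamma)\nu}{3}+\tau\ell^2+\ell\ \le\ q\nu,\qquad\text{where } q=\frac{1-\gamma/2}{3}. \tag{4}$$

Let $Z$ be a fixed set of at most $2\nu$ positions that includes every $(i,j)$ with $i$ heavy. Let $\mathcal E(Y,J,Z)$ be the event that $x_{ij}\in R_{ij}$ for all $(i,j)\notin Z$. By (4) and $q\ge1/6$,
$$\Pr[\mathcal E(Y,J,Z)]\ \le\ q^{\ell^2-2\nu}\ \le\ 3^{-\ell^2}e^{-\gamma\ell^2/2}\,6^{2\nu}. \tag{5}$$

We claim that one of these events occurs whenever $Y$ is sparse. Take $J=G[Y]$. Let $Z$ consist of the positions with $i$ heavy, together with the first position at which each vertex of $\Gamma$ occurs, if it occurs at all. Then $|Z|\le\tau\ell^2+\nu\le2\nu$.

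Consider $(i,j)\notin Z$. The vertex $x_{ij}$ has occurred at an earlier position. If that position is in tuple $i$, or in a tuple adjacent to $i$, then $x_{ij}\in R_{ij}$. Otherwise $x_{ij}\in U_i$. In that case $x_{ij}$ has no $\Gamma$-neighbor in $U_i$, because the tuples forming $U_i$ are not adjacent to $i$ in $G$. Hence $x_{ij}\in I_i\subseteq R_{ij}$, proving the claim.

It remains to count the triples $(Y,J,Z)$. There are $\binom N\ell\le(eN/\ell)^\ell=(4e)^\ell3^{\ell^2}$ choices of $Y$. Put $\lambda=\ell^2/\nu\ge C^2$. Each of $J$ and $Z$ is specified by a subset of size at most $2\nu$ of a set of size $\ell^2$. So each has at most $(e\lambda/2)^{2\nu}$ choices. By (5) and (1), a sparse set exists with probability at most
$$(4e)^\ell\,(e\lambda/2)^{4\nu}\,e^{-\gamma\lambda\nu/2}\,6^{2\nu}\ \le\ (4e)^\ell e^{-\nu}.$$
This tends to zero, since $\ell=O(\sqrt\nu)$. □

Combining the lemmas gives the next theorem, which needs no complexity assumption.

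**Theorem 1.** *For every rational $\gamma\in(0,1)$ there is a constant $c\ge1$ with the following property. Let $\Gamma$ be an instance of $\mathrm{IS}_\gamma$ with $\nu$ vertices, and let $k\ge64$ satisfy $c\log^2k\le\sqrt\nu$. Then the reduction runs in $2^{c\sqrt\nu\log^2k}$ time, and with probability at least $0.9$ its output satisfies*
$$\mathrm{opt}_k(H)\le2\ell\qquad\text{in the YES case,}$$
$$\mathrm{opt}_j(H)>2\ell\cdot\frac{j\log^2k}{c\nu}\quad\text{for all }2\le j\le k\qquad\text{in the NO case.}$$

*Proof.* Choose an integer $c>\max\{20/\eta,\,128C^2\}$. Then $r\le\ell/2$ by (2). Since $\nu\ge c^2$, increasing $c$ also meets all requirements that $\nu$ be large. Line 3 examines at most $N^r\le2^{2\ell r}$ sets, and the whole reduction takes $2^{O(\ell r)}$ time. By (2), this gives the time bound for large $c$.

The conclusions of Lemmas 3 and 4 hold together with probability at least $0.95-2/k>0.9$. In the YES case, the claim follows from Lemma 1.

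In the NO case, any $i\le k-1$ members of $\mathcal F'$ have a union of size at least $ri/(8\ell)$. This follows from Lemma 3(b), because each set added in Line 4 contributes $r$ elements of its own. Lemma 1 and (2) now give
$$\mathrm{opt}_j(H)\ \ge\ \frac{r(j-1)}{8\ell}\ \ge\ 2\ell\cdot\frac{rj}{32\ell^2}\ \ge\ 2\ell\cdot\frac{j\log^2k}{128C^2\nu}\ >\ 2\ell\cdot\frac{j\log^2k}{c\nu}.\qquad\square$$

## 3. Lower bounds in terms of $k$

### 3.1. Complexity assumptions

In the following statements, algorithms are randomized and err with probability at most $1/3$.

*Randomized ETH* asserts that, for some $\epsilon_0>0$, no algorithm decides the satisfiability of 3CNF formulas with $s$ clauses in $O(2^{\epsilon_0s})$ time. By the sparsification lemma [11], this is equivalent to the usual statement in terms of variables.

*Randomized Gap-ETH* [10, 16] asserts that, for some $\epsilon_0,\gamma>0$, no algorithm with that running time distinguishes satisfiable formulas from those in which every assignment satisfies at most $(1-\gamma)s$ clauses.

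We use Dinur's PCP theorem [9] in the following form. There are a constant $\gamma>0$ and a polynomial time map from 3CNF formulas with $s$ clauses to 3CNF formulas with $s(\log s)^{O(1)}$ clauses. The map preserves satisfiability. If its input is unsatisfiable, then every assignment satisfies at most a fraction $1-\gamma$ of the output clauses.

**Lemma 5.** (a) *Under randomized ETH, there is a $\gamma$ such that $\mathrm{IS}_\gamma$ has no $2^{O(\nu^{1-\xi})}$ time algorithm for any $\xi>0$.*

(b) *Under randomized Gap-ETH, there are $\gamma$ and $\xi>0$ such that $\mathrm{IS}_\gamma$ has no $O(2^{\xi\nu})$ time algorithm.*

*Proof.* Repeat literals so that every clause has three. Form the standard graph, which has a triangle for each clause and an edge between any two complementary literal occurrences. It has three vertices per clause, and its independence number is the largest number of clauses that can be satisfied together. This proves (b). For (a), apply Dinur's map first. □

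### 3.2. Limits on performance guarantees

Suppose that an algorithm for $k$-PPH-T1 has guarantee $\rho(k)$. Suppose also that $k$ is large, satisfies the conditions of Theorem 1, and satisfies
$$\rho(k)\le\frac{k\log^2k}{c\nu}. \tag{6}$$
Then we can decide $\mathrm{IS}_\gamma$ as follows. Construct $H$ and run the algorithm three times. Answer YES if some run returns a $k$-partition of weight at most $2\ell k\log^2k/(c\nu)$. By Theorem 1, the error probability is at most $0.1+1/27<1/3$. It remains to choose $k$.

**Theorem 2.** *Assume randomized ETH. Let $h(k)=(\log k)^t$ for a fixed rational $t>2$, or $h(k)=k^t$ for a fixed rational $t\in(0,1)$. For any fixed $\epsilon>0$, no randomized algorithm for $k$-PPH-T1 with unit weights has guarantee $k/h(k)$ and running time*
$$L^{O(1+h(k)^{1/2-\epsilon}/\log k)}.$$

*Proof.* Take $\gamma$ from Lemma 5(a), and let $\nu$ be large. Let $k\ge64$ be the least power of two with $h(k)\log^2k\ge c\nu$, and write $h=h(k)$. Then (6) holds. Doubling $k$ changes $h(k)\log^2k$ by a bounded factor, so
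$$h\log^2k=\Theta(\nu).$$

For the first form of $h$, this gives $\log k=\Theta(\nu^{1/(t+2)})$. For the second, it gives $\log k=\Theta(\log\nu)$. In both cases there is a constant $\xi>0$ such that $\sqrt h/\log k\ge\nu^\xi$ for large $\nu$. In particular, $\sqrt\nu/\log^2k=\Theta(\sqrt h/\log k)$ tends to infinity, and Theorem 1 applies.

Both $\log L$ and the logarithm of the time of the reduction are
$$O(\sqrt\nu\log^2k)=O(\nu\log k/\sqrt h).$$
Hence the logarithm of the total time needed to decide $\mathrm{IS}_\gamma$ is
$$O\Big(\frac{\nu\log k}{\sqrt h}+\frac{\nu}{h^{\epsilon}}\Big)=O(\nu^{1-\xi}+\nu^{1-\epsilon\xi}).$$
This contradicts Lemma 5(a). □

Taking $h(k)=(\log k)^t$ with $2<t\le2+\epsilon$, we obtain our main result.

**Corollary 1.** *Assume randomized ETH. For any fixed $\epsilon>0$, no randomized polynomial time algorithm for $k$-PPH-T1 has guarantee $k/(\log k)^{2+\epsilon}$, even for unit weights.* □

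*Remark.* The hardness persists when the number of parts is greatly relaxed. Choose $k$ as in the proof of Theorem 2, and let $j=\lceil(\log k)^t\rceil$. Theorem 1 gives $\mathrm{opt}_j(H)>2\ell$ in the NO case. Thus, under randomized ETH and for any fixed $t>2$, no polynomial time algorithm can always find even a $\lceil(\log k)^t\rceil$-partition of weight at most $\mathrm{opt}_k(H)$. □

**Theorem 3.** *Assume randomized Gap-ETH. No randomized polynomial time algorithm for $k$-PPH-T1 has a guarantee $\rho(k)=o(k/\log^2k)$, even for unit weights.*

*Proof.* Suppose that such an algorithm runs in $O(L^g)$ time, where $g\ge1$. Take $\gamma$ and $\xi$ from Lemma 5(b). Fix a rational $\delta\in(0,1/c]$ with $gc\delta<\xi$, and put $k=2^{\lfloor(\delta\sqrt\nu)^{1/2}\rfloor}$. For large $\nu$ we have
$$\delta\sqrt\nu/4\le\log^2k\le\delta\sqrt\nu,$$
so Theorem 1 applies. Moreover,
$$\frac{k\log^2k}{c\nu}\ \ge\ \frac{\delta^2}{16c}\cdot\frac{k}{\log^2k}\ \ge\ \rho(k)$$
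for large $\nu$, which is (6). We therefore decide $\mathrm{IS}_\gamma$ in $O(2^{gc\delta\nu})$ time, a contradiction. □

The same instances limit several other guarantees in [24]. Problem $k$-PPSS asks for a $k$-partition minimizing $\sum_if(V_i)$ for a nonnegative submodular function $f$. Problems $k$-TPH-T1 and $k$-TPSS are the versions of $k$-PPH-T1 and $k$-PPSS in which every part must meet a given target set $T$.

**Corollary 2.** *Theorems 2 and 3 and Corollary 1 hold, under the same assumptions, for minimum $k$-union, $k$-TPH-T1, $k$-PPSS and $k$-TPSS. For the last two problems they hold even when $f$ is specified explicitly by a hypergraph with a distinguished vertex.*

*Proof.* For minimum $k$-union, use $\mathcal F'$ with parameter $k-1$ and apply Lemma 1. The shift by one is harmless, since $k/h(k)$ and $k/\log^2k$ are eventually increasing. For the target versions, take $T=V$.

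For $k$-PPSS we use a construction from [19]. For each hyperedge $e$ of $H$, let $f_e(S)=1$ if $z\in S$ and $e\not\subseteq S$, and let $f_e(S)=0$ otherwise. Then
$$f_e(X)+f_e(Y)\ge f_e(X\cap Y)+f_e(X\cup Y),$$
as is seen by considering whether $z$ lies in neither, one or both of $X$ and $Y$. Put $f=\sum_ef_e$. Every hyperedge contains $z$, so $\sum_if(V_i)$ is the number of hyperedges cut by the partition. □

### 3.3. Comparison with greedy splitting in larger steps

Let us compare Theorem 2 with the version of GSA that adds $h$ parts in one iteration. For graphs its exact guarantee was found by Xiao, Cai and Yao [23]. For hypergraphs, the next bound is a routine consequence of [5], and we record it only for comparison.

**Proposition 1.** *For every integer $h\ge1$, $k$-PPH-T1 can be approximated within a factor of $\lceil(k-1)/h\rceil$ in $L^{O(h)}$ time.*

*Proof.* Suppose that the hyperedges removed so far leave $i<k$ components. Put $j=\min\{h,k-i\}$, and remove a lightest further set of hyperedges that leaves at least $i+j$ components. The remaining hyperedges of an optimal $k$-cut form a candidate, so this step costs at most $\mathrm{opt}_k(H)$. At most $\lceil(k-1)/h\rceil$ steps are needed. Surplus components can be merged at the end.

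To carry out a step, choose one vertex in each current component and identify these $i$ vertices. After any further removal of hyperedges, the identification lowers the number of components by exactly $i-1$. Thus the step is a minimum $(j+1)$-cut computation, which takes $L^{O(h)}$ time by [5]. □

*Remark.* Steps of size $2\lceil h\rceil$ give guarantee $\max\{1,k/h\}$. Hence, for the functions $h$ of Theorem 2 and under randomized ETH, the exponent needed for guarantee $k/h$ is $h^{\Theta(1)}$.

Proposition 1 also achieves the guarantee excluded by Corollary 1 in quasi-polynomial time. That guarantee therefore cannot be NP-hard unless every problem in NP has a quasi-polynomial time algorithm. This explains the use of an assumption stronger than P ≠ NP. □

## 4. Lower bound for bounded rank

Let $P$ be the transition matrix of the random walk on a regular weighted graph with vertex set $V$. It is symmetric, and each row sums to 1. Write $P(X,Y)=\sum_{u\in X,v\in Y}P(u,v)$.

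SSEH, due to Raghavendra and Steurer [20], asserts that for every $\zeta>0$ there is a $\delta\in(0,1)$ for which the following cases are NP-hard to distinguish. Here $s=\delta|V|$ is an integer.

- YES: some $S$ with $|S|=s$ satisfies $P(S,V-S)\le\zeta s$.
- NO: every $S$ with $|S|=s$ satisfies $P(S,S)\le\zeta s$.

Our proof follows Manurangsi's argument for graphs [15]. It replaces edges by tuples of random neighbors of a vertex, a device used for vertex expansion in [13].

**Theorem 4.** *Assume SSEH. For every fixed integer $d\ge2$ and every $\epsilon>0$, it is NP-hard to approximate $k$-PPH-T1 within a factor of $d-\epsilon$ in weighted hypergraphs of rank at most $d$.*

*Proof.* Let $M$ be a large integer, and put $\zeta=M^{-3}$ and $k=s+1$. We may assume that $s\ge M^2/\delta$. For every $v\in V$ and every $(u_1,\dots,u_d)\in V^d$, create a hyperedge $\{u_1,\dots,u_d\}$ of weight $\prod_iP(v,u_i)$. The hyperedges created for one $v$ have total weight 1. The resulting hypergraph $H$ has polynomial size.

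In the YES case, make the vertices of $S$ singletons and keep $V-S$ as one part. Every cut hyperedge meets $S$. The vertices $v\in S$ contribute weight at most $s$ in total, and each $v\notin S$ contributes at most $dP(v,S)$. Hence
$$\mathrm{opt}_k(H)\le(1+d\zeta)s. \tag{7}$$

In the NO case, consider any $k$-partition. At most $M/\delta\le s/M$ parts have more than $s/M$ vertices. The other parts thus contain at least $(1-\frac1M)s$ vertices in total. Adding them one at a time, we find a union $A$ of parts with
$$(1-\tfrac1M)s\le|A|\le s.$$

Put $p_v=P(v,A)$, so that $\sum_vp_v=|A|$. At most $Ms$ vertices have $p_v\ge1/M$. Choose a set $X$ that contains these vertices and $A$, with $s\le|X|\le2Ms$.

A random $s$-subset of $X$ contains any given one or two vertices of $X$ with probability at least $s(s-1)/|X|^2\ge1/(8M^2)$. The NO condition therefore gives $P(X,X)\le8M^2\zeta s=8s/M$. It follows that
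$$\sum_vp_v^2\ \le\ \frac{|A|}{M}+P(X,A)\ \le\ \frac{9s}{M}.$$

A hyperedge is cut whenever $u_i\in A$ holds for exactly one index $i$. Thus the weight of the partition is at least
$$\sum_vd\,p_v(1-p_v)^{d-1}\ \ge\ d|A|-d^2\sum_vp_v^2\ \ge\ \Big(d-\frac{10d^2}{M}\Big)s. \tag{8}$$
The ratio of (8) to (7) exceeds $d-\epsilon$ when $M$ is large. □

## 5. Conclusion and remark

In this paper, we have bounded the possible improvement of each term in the guarantee $\min\{k,d\}(1-\frac1k)$ of greedy splitting. Under randomized ETH, no polynomial time algorithm saves a factor $(\log k)^{2+\epsilon}$ on the term $k$. Under SSEH and P ≠ NP, the constant $d$ cannot be lowered for any fixed rank. The first result places no bound on the rank, and the second has $k$ linear in $n$. Neither addresses the range in which $k$ and $d$ are comparable.

Two gaps remain. Proposition 1 achieves $k/h$ in polynomial time for every constant $h$, and our method does not decide whether a guarantee such as $k/\log k$ is possible. The factor $\log^2k$ in our bounds comes from the term $k^a$ in Lemma 2. Also, the exponent in Theorem 2 is about $\sqrt h/\log k$, whereas that in Proposition 1 is $O(h)$. It is open whether greedy splitting in larger steps has the best possible exponent.
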